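\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}

\title{\bf A Short Proof of Nearly Root-$n$ Size Control for a Quantile-Regression Wald Test With Bounded Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escanciano and Goh (2019) proposed a variance estimator for regression quantiles and asserted that the resulting Wald test has size distortion $O(n^{-1/2}(\log n)^{3/2})$. This paper gives a short, self-contained proof. We assume bounded regressors, linear conditional quantiles on an interval of levels, smooth conditional densities bounded away from zero there, and nonrandom tuning parameters of the orders those authors require. The proof adds a small Gaussian linear term to the check loss and applies one elementary local limit theorem twice. It needs no earlier normal approximation for regression quantiles, no Cram\'er-type condition and no derivative of the kernel. A slightly smaller bandwidth and a finer grid give the rate $n^{-1/2}\log n$. The expansion of the variance estimator on which the original argument rests fails in the Gaussian linear model, and we prove a corrected one.
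\end{abstract}

\noindent{\it Keywords:} Regression quantile, Wald test, size distortion, local limit theorem, conditional density estimation.

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed (iid), with scalar responses and regressors of fixed dimension $d$. Suppose that, almost surely,
\begin{equation}\label{model}
\Pr[Y_i\le X_i^\top\beta(u)\mid X_i]=u\qquad\text{for all }u\in\mathcal A=[a_1,a_2]\subset(0,1),
\end{equation}
and that a linear hypothesis about $\beta(\alpha)$ is to be tested, where $a_1<\alpha<a_2$. A Wald test requires estimates of the conditional densities of the responses. The question is how far these estimates move the size of the test from its nominal level.

The Bahadur representation has a remainder of nearly $n^{-1/4}$-order, which is too crude for this question. \citet[Theorem~5]{P12} obtained a normal approximation for regression quantiles with error of order
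\[
r_n=n^{-1/2}(\log n)^{3/2},
\]
for bounded regressors satisfying a Cram\'er-type condition. This is still the rate quoted in recent work \citep{CPZ26}. \citet{EG19}, henceforth EG, take $r_n$ as the benchmark for a test that knows the densities, and say that a feasible test attaining it has \emph{adaptive control of size}. Their main conclusion (Theorem~2, quantified in Corollary~1, part~1) is that a test built on their kernel estimator has this property. They deduce it from Portnoy's theorem and from an expansion of the estimator (their Theorem~1). We know of no other proof.

This paper proves that conclusion from Bernstein's inequality, Fourier inversion and the Cauchy--Binet formula. We assume bounded regressors, a symmetric compactly supported kernel of bounded variation, and conditional densities that are bounded above and below and have two bounded derivatives around the modeled quantiles. The result covers every nonrandom bandwidth and grid size for which the error terms listed by EG are $O(r_n)$. The regressors may be discrete.

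Two points about scope should be made plainly. First, we do not prove EG's Theorem~1, because it is false as stated. It makes the variance estimator accurate to order $r_n$, whereas in the Gaussian linear model its error has exact order $(nh)^{-1/2}$, roughly $n^{-3/8}$ for their bandwidth $h$. Their faster rate for confidence intervals also fails in general. Section~\ref{example} shows both facts. Second, EG's formal assumptions and proofs are in an online supplement that was not available to us. Our assumptions are modeled on their main text and on the conditions of Portnoy's theorem, and we have not compared them with the supplement. We do not treat the supplement's data-driven bandwidth.

The proof has two ideas. Adding a Gaussian linear term of logarithmic size to the check loss moves the minimizer by only $O(n^{-1}\log n)$, yet it smooths the score enough to make a local limit theorem elementary. Next, the leading noise in the variance estimator is centered and depends on only a fraction $O(h)$ of the observations. Conditioning on these changes the density of the smoothed score by about $h^{1/2}$. The dependence between the noise and the regression quantile therefore costs about $h^{1/2}(nh)^{-1/2}=n^{-1/2}$ in size.

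Several ingredients are borrowed. The sum over exactly fitted subsets is the density formula of \citet{KB78}. \citet{P12} combines it with a local limit theorem and the Cauchy--Binet formula. He also smooths the score, but by a polynomially small amount, and he needs a Cram\'er-type condition and a separate lattice argument for the intercept. Our larger perturbation, placed in the objective function, removes both. Score equations with a random right-hand side appear in \citet{PWY94}. That the noise of a density estimate affects coverage much less than its magnitude suggests is known from \citet{HS88} and, for difference quotients in regression, from the appendix of \citet{P12}.

Section~\ref{estimator} defines the estimator and states the corrected expansion. Section~\ref{size} states the results on size, and Section~\ref{example} works out the Gaussian example. Appendix~A lists the assumptions and Appendix~B contains the proofs.

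\section{The Variance Estimator}\label{estimator}

Let $\hat\beta(u)$ be any jointly measurable choice of minimizer of
\[
\Lambda_u(b)=\sum_{i=1}^n\rho_u(Y_i-X_i^\top b),\qquad \rho_u(s)=s(u-1\{s\le0\}).
\]
Write $F_i$ and $f_i$ for the conditional distribution function and density of $Y_i$ given $X_i$, and put $y_i=X_i^\top\beta(\alpha)$. The asymptotic variance of $\hat\beta(\alpha)$ involves $G_0=E[f_i(y_i)X_iX_i^\top]$ and $H=E[X_iX_i^\top]$. Denote the corresponding sample averages by $G_n$ and $H_n$.

Let $U_1,\ldots,U_m$ be iid uniform on $\mathcal A$ and independent of the sample, and let $K_h(s)=K(s/h)/h$. EG estimate $G_0$ by
\[
\hat G_n=\frac1n\sum_{i=1}^n\hat f_iX_iX_i^\top,\qquad
\hat f_i=\frac{a_2-a_1}{m}\sum_{j=1}^mK_h\bigl(X_i^\top\{\hat\beta(U_j)-\hat\beta(\alpha)\}\bigr).
\]
Given the regressors, the variables $V_k=F_k(Y_k)$ are iid uniform on $(0,1)$. Define
\begin{gather}
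\bar G_n=\frac1n\sum_{i=1}^nX_iX_i^\top\int K(w)f_i(y_i+hw)\,dw,\qquad
L_n=\frac1n\sum_{k=1}^n\bigl(\xi_k-E[\xi_k\mid X_1,\ldots,X_n]\bigr),\notag\\
\xi_k=\frac1n\sum_{i=1}^nf_i(y_i)\,(X_i^\top G_n^{-1}X_k)\,K_h\bigl(F_i^{-1}(V_k)-y_i\bigr)\,X_iX_i^\top.\label{xi}
\end{gather}
Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, and
\[
\ell=\frac{\log n}{n},\qquad \varepsilon_n=\frac{\log n}{\sqrt n},\qquad
\delta_n=\sqrt\ell+\frac{\ell^{3/4}}h+\sqrt{\frac{\log n}{mh}}.
\]
The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $h$ or $m$, and all statements are for sufficiently large $n$.

\begin{theorem}\label{expansion}
Suppose that Assumptions 1--3 of Appendix~A hold (bounded regressors, smooth positive densities, a kernel of bounded variation, and nonrandom $h,m$ with $n^{-1/3}\le h\le n^{-1/6}$ and $mh\ge\log n$). Then, with probability at least $1-C/n$,
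\[
|\hat G_n-\bar G_n-L_n|\le C\delta_n,\qquad |\bar G_n-G_n|\le Ch^2,\qquad |L_n|\le C\sqrt{\ell/h}.
\]
\end{theorem}

Here $\bar G_n-G_n$ is the smoothing bias, and $\delta_n$ collects the errors from linearization and from the random grid. The term $L_n$ is the leading effect of estimating $\beta(\cdot)$. EG assign the order $n^{-1/2}$ to this effect, but it behaves like the noise of an ordinary kernel density estimate. \citet{K12} studies the analogous fluctuation of Powell's kernel estimator.

\section{Size of the Wald-Type Test}\label{size}

Consider $H_0:R\beta(\alpha)=r$, where $R$ is a fixed $J\times d$ matrix of rank $J$. The Wald statistic is
\[
\hat{\mathcal W}_n=\frac{n}{\alpha(1-\alpha)}(R\hat\beta(\alpha)-r)^\top
\bigl(R\hat G_n^{-1}H_n\hat G_n^{-1}R^\top\bigr)^{-1}(R\hat\beta(\alpha)-r),
\]
taken to be $+\infty$ if an inverse fails to exist. The infeasible statistic $\mathcal W_n^0$ has $G_0$ and $H$ in place of $\hat G_n$ and $H_n$. Fix $\tau\in(0,1)$ and let $\chi^2_{J,\tau}$ be the upper $\tau$-point of the $\chi^2_J$ distribution.

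\begin{theorem}\label{main}
Under $H_0$ and the assumptions of Theorem~\ref{expansion},
\begin{align*}
\bigl|\Pr[\hat{\mathcal W}_n>\chi^2_{J,\tau}]-\tau\bigr|&\le C(\varepsilon_n+h^2+\delta_n),\\
\bigl|\Pr[\mathcal W^0_n>\chi^2_{J,\tau}]-\tau\bigr|&\le C\varepsilon_n.
\end{align*}
\end{theorem}

The magnitude of $L_n$ does not appear in the first bound. To compare the bound with EG's claim, note that the error terms listed in their Theorem~1 are within the benchmark exactly when
\begin{equation}\label{tuning}
h^2+\sqrt{\frac{\log(1/h)}{mh}}+\frac1{n^{3/2}h^4}=O(r_n).
\end{equation}
This holds for their recommended choice\footnote{Display (14) of the arXiv version of EG has $k$ in place of $kn$. We read this as a misprint, since $m$ must diverge.}
\begin{equation}\label{recommended}
m=\bigl\lfloor\{kn/(\log n)^{11/5}\}^{5/4}\bigr\rfloor,\qquad h=\kappa\,(\log m/m)^{1/5},
\end{equation}
with any constants $k,\kappa>0$. For this choice $h^2\asymp r_n$.

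\begin{corollary}\label{adaptive}
Suppose that $H_0$ and Assumptions 1 and 2 hold, and that $h$ and $m$ are nonrandom.
\begin{enumerate}
\item Under \eqref{tuning}, the test based on $\hat{\mathcal W}_n$ has size distortion $O(n^{-1/2}(\log n)^{3/2})$.
\item If $h\asymp n^{-1/4}$ and $m\ge n^{5/4}$, its size distortion is $O(n^{-1/2}\log n)$.
\end{enumerate}
\end{corollary}

Part~1 is EG's adaptive control of size. Part~2 matches our sharper bound for the infeasible test. With $J=1$, the same bounds apply to the coverage error of two-sided Wald intervals.

\section{Analytical Example}\label{example}

Let $Y_i=X_i^\top\beta_0+e_i$, where $e_i$ is independent of $X_i$ and has the standard normal density $\phi$. Let $X_i$ have any bounded distribution with first coordinate one and $H$ positive definite. Take $\alpha=1/2$ and any nonnegative kernel satisfying Assumption~2.

Here $G_n=\phi(0)H_n$ and $F_i^{-1}(V_k)-y_i=e_k$. The mean of the $X_i$ is the first column of $H_n$, so $n^{-1}\sum_iX_i^\top H_n^{-1}X_k=1$. Hence the $(1,1)$ entry of $\xi_k$ is $K_h(e_k)$, and Theorem~\ref{expansion} gives
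\[
(\hat G_n)_{11}=\frac1n\sum_{k=1}^nK_h(e_k)+O_p(\delta_n).
\]
Under \eqref{tuning} we have $h^2+\delta_n=O(r_n)$ and $\sqrt{nh}\,r_n\to0$. Lindeberg's theorem therefore yields
\[
\sqrt{nh}\,(\hat G_n-G_0)_{11}\overset{d}{\to}N\Bigl(0,\ \phi(0)\int K^2\Bigr).
\]
EG's Theorem~1 would give $\hat G_n-G_0=O_p(r_n)$, and so the limit zero. Thus that theorem fails in this model.

The example also shows that part~1 of Corollary~\ref{adaptive} is sharp. We have $\bar G_n=\lambda G_n$, where $\lambda=1-\frac12h^2\int w^2K(w)\,dw+O(h^4)$. Thus $\hat G_n=\lambda(G_n+L_n)+O(\delta_n)$ with probability at least $1-C/n$. The statistic is homogeneous of degree two in $\hat G_n$, so \eqref{stable} and Proposition~\ref{key} in Appendix~B give, under $H_0$,
\[
\Pr[\hat{\mathcal W}_n\le\chi^2_{J,\tau}]=\Pr[\chi_J^2\le\chi^2_{J,\tau}/\lambda^2]+O(\delta_n+\varepsilon_n).
\]
Under \eqref{recommended}, $\delta_n+\varepsilon_n\le\{\kappa^{-5/2}+o(1)\}h^2$. For a sufficiently large constant $\kappa$, the distortion therefore has exact order $r_n$. The case $J=1$ then contradicts the level error $O(n^{-1}(\log n)^3)$ stated in part~2 of EG's Corollary~1. Since the infeasible test has distortion $o(r_n)$, the example also shows that adaptivity must be read as attaining the benchmark $r_n$. It cannot mean that the two actual distortions always have the same order.

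\appendix
\section{Assumptions}

\begin{assumption}
The sample is iid and satisfies \eqref{model}, with $a_1<\alpha<a_2$. The regressor is bounded, $H$ is positive definite, and $Y_i$ has a conditional density $f_i$. For some constant $\eta>0$, $f_i$ is twice differentiable on
\[
\mathcal I_i=[X_i^\top\beta(a_1)-\eta,\ X_i^\top\beta(a_2)+\eta],
\]
and $f_i$, $1/f_i$, $|f_i'|$ and $|f_i''|$ are bounded there by a nonrandom constant.
\end{assumption}

\begin{assumption}
The kernel $K$ is symmetric, has bounded variation, vanishes outside $[-1/2,1/2]$ and integrates to one.
\end{assumption}

\begin{assumption}
The bandwidth and grid size are nonrandom, with $n^{-1/3}\le h\le n^{-1/6}$ and $mh\ge\log n$.
\end{assumption}

\section{Proofs}

We use Bernstein's inequality in the following form. If $\omega_i$ are independent centered vectors of fixed dimension, with $|\omega_i|\le a$ and $\sum_iE|\omega_i|^2\le\sigma^2$, then for every fixed $k$
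\[
\Pr\Bigl[\bigl|\textstyle\sum_i\omega_i\bigr|>C_k\bigl(\sigma\sqrt{\log n}+a\log n\bigr)\Bigr]\le n^{-k}.
\]
It may therefore be applied to polynomially many sums at once.

In particular, $|H_n-H|+|G_n-G_0|\le C\sqrt\ell$ outside a set of designs of probability $O(1/n)$. \emph{From now on we condition on a design $X_i=x_i$ satisfying this inequality.} All constants are uniform over such designs. ``With high probability'' (whp) means with conditional probability at least $1-Cn^{-d-1}$.

Almost surely, for every $b$, the $x_i$ with $Y_i=x_i^\top b$ are linearly independent. Indeed, a fixed linear relation among them would force the same relation among the $Y_i$, which has probability zero. The subdifferential of the loss is
\begin{equation}\label{subdiff}
\partial\Lambda_u(b)=\sum_{i:\,Y_i\ne x_i^\top b}x_i\bigl(1\{Y_i\le x_i^\top b\}-u\bigr)+\sum_{i:\,Y_i=x_i^\top b}[-u,1-u]\,x_i,
\end{equation}
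and its second sum has at most $d$ terms.

\subsection{Two Lemmas}

The first lemma is the grid argument of \citet{B66}. Put
\[
\nu(b)=\frac1n\sum_ix_i\bigl(1\{Y_i\le x_i^\top b\}-F_i(x_i^\top b)\bigr),\qquad
G_n(u)=\frac1n\sum_if_i(x_i^\top\beta(u))x_ix_i^\top,
\]
and $B(u)=-G_n(u)^{-1}\nu(\beta(u))$. By Assumption~1, each $x_i^\top\beta(u)$ increases in $u$ with slope between $c$ and $C$. Hence $\beta(\cdot)$ and $G_n(\cdot)$ are Lipschitz on $\mathcal A$. The eigenvalues of $G_n(u)$ lie in $[c,C]$.

\begin{lemma}\label{bahadur}
Fix $D>0$, and call $b$ a near-minimizer at level $u$ if $\partial\Lambda_u(b)$ contains a vector of norm at most $D\log n$. Whp, uniformly over $u,v\in\mathcal A$ and over near-minimizers $b,b'$ at level $u$,
\begin{gather*}
b=\beta(u)+B(u)+O(\ell^{3/4}),\qquad b-b'=O(\ell),\\
B(u)=O(\sqrt\ell),\qquad B(u)-B(v)=O\bigl(\sqrt{\ell|u-v|}+\ell\bigr).
\end{gather*}
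\end{lemma}

\begin{proof}
The convex set $\mathcal B=\{b:x_i^\top b\in\mathcal I_i\text{ for all }i\}$ has bounded diameter and contains a ball of fixed radius around each $\beta(u)$. Take a $1/n$-net of $\mathcal B$ with $O(n^d)$ points. By Bernstein's inequality, whp
\begin{equation}\label{nu}
|\nu(b)|\le C\sqrt\ell,\qquad |\nu(b)-\nu(b')|\le C\bigl(\sqrt{\ell|b-b'|}+\ell\bigr)
\end{equation}
on the net. Also whp, for each net point $b$, at most $C\log n$ indices have $Y_i\in\mathcal I_i$ and $|Y_i-x_i^\top b|\le|x_i|/n$. Rounding to the net then changes $\nu$ by $O(\ell)$, so \eqref{nu} holds on all of $\mathcal B$. The claims about $B$ follow.

Let $S(b)=n^{-1}\sum_ix_i(1\{Y_i\le x_i^\top b\}-u)$. By \eqref{subdiff}, a near-minimizer has $S(b)=O(\ell)$. On $\mathcal B$,
\[
S(b)=\nu(b)+G_n(u)(b-\beta(u))+O(|b-\beta(u)|^2).
\]
For each unit vector $e$, the function $s\mapsto e^\top S(\beta(u)+se)$ is nondecreasing, and it exceeds $\sqrt\ell$ at $s=C\sqrt\ell$ if $C$ is large. So every near-minimizer lies within $C\sqrt\ell$ of $\beta(u)$ and satisfies
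\[
G_n(u)(b-\beta(u))=-\nu(b)+O(\ell).
\]
With \eqref{nu}, this gives the expansion of $b$. Subtracting the equations for $b$ and $b'$ gives $|b-b'|\le C(\sqrt{\ell|b-b'|}+\ell)$, whence $|b-b'|\le C\ell$.
\end{proof}

The second lemma is a classical one-term Edgeworth calculation, with Gaussian smoothing in place of Cram\'er's condition. Write $\phi_\Omega$ for the $N(0,\Omega)$ density.

\begin{lemma}\label{llt}
Given $c_0,C_0>0$, there are constants $A$ and $C$ with the following property. Let $\omega_1,\ldots,\omega_n\in\mathbb R^d$ be independent and centered, with $|\omega_j|\le C_0$ and $\Omega=n^{-1}\sum_j\Cov\omega_j\succeq c_0I_d$. Let $T\sim N(0,A\log n\,I_d)$ be independent of them. Then the density of $n^{-1/2}(T+\sum_j\omega_j)$ at any point $s$ differs from $\phi_\Omega(s)$ by at most
\[
Cn^{-1/2}(1+|s|^3)\phi_\Omega(s)+Cn^{-3/4}.
\]
\end{lemma}

\begin{proof}
The characteristic function is $\psi(\theta)=e^{-A\ell|\theta|^2/2}\prod_jE\exp(\mathrm i\theta^\top\omega_j/\sqrt n)$. For $|\theta|\le c\sqrt n$, with $c$ small and independent of $A$, Taylor's formula shows that the product equals
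\[
\exp\bigl\{-\tfrac12\theta^\top\Omega\theta+\mathrm in^{-1/2}P(\theta)+O(|\theta|^4/n)\bigr\},
\]
where $P$ is a real cubic form with bounded coefficients. Thus $|\psi(\theta)|\le e^{-c_0|\theta|^2/4}$ on this ball. For $|\theta|\le\log n$,
\[
\psi(\theta)=e^{-\theta^\top\Omega\theta/2}\bigl\{1+\mathrm in^{-1/2}P(\theta)+O((\log n)^6/n)\bigr\}.
\]
The integral of $|\psi|$ over $|\theta|>c\sqrt n$ is at most $n^{d/2}\int_{|w|>c}n^{-A|w|^2/2}dw$, which is $O(1/n)$ for large $A$. So $\psi$ is within $O(n^{-3/4})$ in $L^1$ of $e^{-\theta^\top\Omega\theta/2}\{1+\mathrm in^{-1/2}P(\theta)\}$. The inverse Fourier transform of this function is $\phi_\Omega(1+n^{-1/2}\tilde P)$, where $\tilde P$ is a cubic polynomial with bounded coefficients.
\end{proof}

\subsection{Proof of Theorem~\ref{expansion}}

Work on the event of Lemma~\ref{bahadur}. Put $\hat y_i=x_i^\top\hat\beta(\alpha)$ and, following \citet{CFG10}, consider the fitted distribution function
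\[
\hat F_i(y)=a_1+\int_{\mathcal A}1\{x_i^\top\hat\beta(u)\le y\}\,du.
\]
For $|w|\le1/2$, let $y=\hat y_i+hw$ and $v=F_i(y_i+hw)$, so that $y=x_i^\top\beta(v)+O(\sqrt\ell)$. Compare the inequalities
\[
x_i^\top\hat\beta(u)\le y\qquad\text{and}\qquad x_i^\top\{\beta(u)+B(v)\}\le y.
\]
If $|u-v|>C\sqrt\ell$, each holds exactly when $u<v$. Otherwise their left sides differ by $O(\ell^{3/4})$. They therefore disagree on a set of $u$ of measure $O(\ell^{3/4})$. The second holds exactly when $u\le F_i(y-x_i^\top B(v))$. Since $\hat y_i=y_i+x_i^\top B(\alpha)+O(\ell^{3/4})$, we obtain, uniformly in $i$ and $w$,
\begin{align}
\hat F_i(\hat y_i+hw)&=F_i\bigl(y_i+hw+x_i^\top\{B(\alpha)-B(v)\}\bigr)+O(\ell^{3/4})\notag\\
&=F_i(y_i+hw)+f_i(y_i)x_i^\top G_n^{-1}\{\nu(\beta(v))-\nu(\beta(\alpha))\}+O(\ell^{3/4}+h\sqrt\ell).\label{Fhat}
\end{align}
Here $\nu(\beta(v))$ is the average of $x_k1\{F_i^{-1}(V_k)-y_i\le hw\}$ over $k$, minus its expectation.

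Integrate \eqref{Fhat} against the signed measure $-h^{-1}dK(w)$, using $\int dK=0$ and $K(s-)=-\int1\{s\le w\}\,dK(w)$. With $K_{ik}=K_h(F_i^{-1}(V_k)-y_i)$, the result is
\begin{multline}\label{integrated}
\int_{\mathcal A}K_h(x_i^\top\hat\beta(u)-\hat y_i)\,du=\int K(w)f_i(y_i+hw)\,dw\\
+f_i(y_i)x_i^\top G_n^{-1}\frac1n\sum_kx_k(K_{ik}-EK_{ik})+O(\ell^{3/4}/h+\sqrt\ell).
\end{multline}
(If $K$ is discontinuous, we have replaced $K(s-)$ by $K(s)$. Almost surely this does not change the right side. It changes the left side by $O(\ell^{3/4}/h)$, because $\sum_s|K(s)-K(s-)|<\infty$ and \eqref{Fhat} holds equally with strict inequality in the definition of $\hat F_i$.)

Given the sample, $\hat f_i$ is an average of $m$ iid terms whose mean is the left side of \eqref{integrated}. Each term is $O(1/h)$ and vanishes unless $|U_j-\alpha|\le Ch$. By Bernstein's inequality, whp every $\hat f_i$ is within $C\sqrt{\log n/(mh)}$ of this mean. Multiplying by $x_ix_i^\top$ and averaging proves the first bound.

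The second bound follows from Taylor's formula and the symmetry of $K$. Finally, \eqref{xi} shows that, for a constant $C_1$,
\begin{equation}\label{sparse}
|\xi_k|\le C_1h^{-1}1\{|V_k-\alpha|\le C_1h\}.
\end{equation}
Hence $E|L_n|^2\le C/(nh)$, and Bernstein's inequality gives $|L_n|\le C\sqrt{\ell/h}$ whp.\qed

\subsection{Proof of Theorem~\ref{main}}

Put $Z_n=\sqrt n(\hat\beta(\alpha)-\beta(\alpha))$ and $\Sigma=\alpha(1-\alpha)H_n$. For a symmetric matrix $M$, let
\[
Q(z,M)=(Rz)^\top(RM^{-1}\Sigma M^{-1}R^\top)^{-1}Rz,
\]
with $Q=+\infty$ if $M$ is singular. Under $H_0$, $\hat{\mathcal W}_n=Q(Z_n,\hat G_n)$. For $M$ and $M'$ within a small fixed distance of $G_n$,
\begin{equation}\label{stable}
\begin{gathered}
|Q(z',M)^{1/2}-Q(z,M)^{1/2}|\le C|z'-z|,\\
Q(z,M')=Q(z,M)\{1+O(|M'-M|)\}.
\end{gathered}
\end{equation}
Thus, for bounded $t$, moving $z$ or $M$ by a small amount $s$ leaves the event $\{Q\le t\}$ between the two events $\{Q\le t\pm Cs\}$.

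\begin{proposition}\label{key}
Suppose that Assumption~1 holds and $n^{-1/3}\le h\le n^{-1/6}$. Let $L=n^{-1}\sum_k(\xi_k-E\xi_k)$, where each $\xi_k$ is any symmetric-matrix-valued function of $Y_k$ satisfying \eqref{sparse}. Then, uniformly for $t$ in compact subsets of $(0,\infty)$,
\[
\Pr[Q(Z_n,G_n+L)\le t]=\Pr[\chi_J^2\le t]+O(\varepsilon_n).
\]
\end{proposition}

\begin{proof}
As above, $E|L|^2\le C/(nh)$, and $|L|\le C\sqrt{\ell/h}$ whp. Let $\gamma(z)=\phi_\Sigma(G_nz)\det G_n$, the density of $N(0,G_n^{-1}\Sigma G_n^{-1})$.

\medskip\noindent\emph{Step 1: perturb the loss.}
Draw $T$ as in Lemma~\ref{llt}, independently of the sample. Here $C_0$ is the bound on the regressors, and $c_0$ is half the least eigenvalue of $\alpha(1-\alpha)H$. Consider the minimizers of $\Lambda_\alpha(b)-T^\top b$, that is, the solutions of $T\in\partial\Lambda_\alpha(b)$. Given the sample, the set \eqref{subdiff} takes finitely many values as $b$ varies, and it has positive volume only if $b$ fits $d$ observations exactly. Since $T$ has a density, almost surely every solution fits $d$ observations. The solution set is then finite and convex, so it contains at most one point $\tilde\beta$.

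For a suitable $D$, we have $|T|\le D\log n$ whp. Then $\tilde\beta$ exists, because $\Lambda_\alpha(b)\ge cn|b|-\sum_i|Y_i|$, and it is a near-minimizer. Put $\tilde Z=\sqrt n(\tilde\beta-\beta(\alpha))$. By Lemma~\ref{bahadur}, whp $|\tilde Z-Z_n|\le C\varepsilon_n$ and $\tilde Z$ lies in the ball $\mathcal Z=\{|z|\le C_2\sqrt{\log n}\}$. Take $C_2$ so large that also $\int_{\mathcal Z}\gamma\ge1-1/n$. By \eqref{stable}, it suffices to prove the approximation for
\[
p(t)=\Pr[\tilde\beta\text{ exists},\ \tilde Z\in\mathcal Z,\ Q(\tilde Z,G_n+L)\le t].
\]

\medskip\noindent\emph{Step 2: sum over the fitted observations.}
Let $I$ range over the $d$-subsets of $\{1,\ldots,n\}$ for which the matrix $x_I$ with rows $x_i^\top$, $i\in I$, is nonsingular. For $z\in\mathcal Z$, write $b=\beta(\alpha)+z/\sqrt n$ and
\begin{gather*}
\zeta_I(z)=\frac1{\sqrt n}\Bigl\{T-\sum_{i\notin I}x_i(1\{Y_i\le x_i^\top b\}-\alpha)\Bigr\},\qquad
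\Pi_I=\frac1{\sqrt n}\sum_{i\in I}[-\alpha,1-\alpha]\,x_i,\\
\pi_I(z)=n^{-d/2}|\det x_I|\prod_{i\in I}f_i(x_i^\top b).
\end{gather*}
The function $\pi_I$ is the density of $\sqrt n(x_I^{-1}Y_I-\beta(\alpha))$. Summing over the subset fitted by $\tilde\beta$, conditioning on $Y_I$ and using \eqref{subdiff}, we get
\[
p(t)=\int_{\mathcal Z}\sum_I\pi_I(z)\Pr\bigl[\zeta_I(z)\in\Pi_I,\ Q(z,G_n+L^{I,z})\le t\bigr]\,dz,
\]
where $L^{I,z}$ is $L$ with $Y_i$ replaced by $x_i^\top b$ for $i\in I$. Since $\sum_I\pi_I\le Cn^{d/2}$, events of probability $O(n^{-d-1})$ contribute $O(1/n)$ to this integral, even if they depend on $z$.

Call $k$ \emph{central} if $|V_k-\alpha|\le C_1h$. Let $\mathcal N$ be the $\sigma$-field generated by the set of central indices and their responses. By \eqref{sparse}, $L$ is $\mathcal N$-measurable. Also $|L^{I,z}-L|\le C/(nh)\le C\varepsilon_n$. So by \eqref{stable}, $p(t)$ lies between the two numbers $q(t\pm C\varepsilon_n)\pm C/n$, where
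\begin{gather*}
q(t)=\int_{\mathcal Z}E[g(z)\chi_L(z)]\,dz,\qquad \chi_L(z)=1\{Q(z,G_n+L)\le t\},\\
g(z)=\sum_I\pi_I(z)\Pr[\zeta_I(z)\in\Pi_I\mid\mathcal N].
\end{gather*}
It now suffices to prove the approximation for $q(t)$.

\medskip\noindent\emph{Step 3: apply Lemma~\ref{llt} twice.}
The set $\Pi_I$ lies within $O(n^{-1/2})$ of the origin and has volume $n^{-d/2}|\det x_I|$. By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\sum_I\pi_I(z)\vol(\Pi_I)=\det\Bigl(\frac1n\sum_if_i(x_i^\top b)x_ix_i^\top\Bigr)=\{1+O(|z|/\sqrt n)\}\det G_n.
\end{equation}
The score $S_z=n^{-1/2}\sum_{i=1}^nx_i(1\{Y_i\le x_i^\top b\}-\alpha)$ satisfies
\[
ES_z=G_nz+O(|z|^2/\sqrt n),\qquad \Cov S_z=\Sigma+O(|z|/\sqrt n).
\]
Deleting the terms with $i\in I$ changes its mean and covariance by $O(n^{-1/2})$, with or without conditioning on $\mathcal N$. Lemma~\ref{llt} thus approximates the density of $\zeta_I(z)$ on $\Pi_I$ by $\phi_\Sigma(G_nz)$, uniformly in $I$. With \eqref{CB}, it gives
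\begin{equation}\label{uncond}
Eg(z)=\gamma(z)\bigl\{1+O\bigl((1+|z|^3)/\sqrt n\bigr)\bigr\}+O(n^{-3/4}).
\end{equation}

Given $\mathcal N$, the terms of $S_z$ remain independent. An index is central with probability $O(h)$, and its indicator is then constant. Otherwise the conditioning changes the mean and variance of its indicator by $O(h)$. Hence $E[S_z\mid\mathcal N]-ES_z$ is a sum of independent centered terms of size $O(n^{-1/2})$ and total variance $O(h)$. By Bernstein's inequality, whp there are $O(nh)$ central indices and
\[
E[S_z\mid\mathcal N]=G_nz+O(\sqrt{h\log n}),\qquad \Cov[S_z\mid\mathcal N]=\Sigma+O(h).
\]
These errors change the logarithm of the approximating Gaussian density by $O((1+|z|)\sqrt{h\log n})$, which tends to zero uniformly on $\mathcal Z$. Applying Lemma~\ref{llt} conditionally, we find that for each $z\in\mathcal Z$, whp,
\begin{equation}\label{cond}
g(z)=\gamma(z)\bigl\{1+O\bigl((1+|z|)\sqrt{h\log n}\bigr)\bigr\}+O(n^{-3/4}).
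\end{equation}

\medskip\noindent\emph{Step 4: integrate.}
Let $\chi_0(z)=1\{Q(z,G_n)\le t\}$ and write
\[
g\chi_L=\gamma\chi_L+(g-\gamma)\chi_0+(g-\gamma)(\chi_L-\chi_0).
\]
We take the expectation of each term and integrate over $\mathcal Z$, whose volume is $O((\log n)^{d/2})$.

The first term gives $E\Psi(G_n+L)+O(1/n)$, where $\Psi(M)=\int1\{Q(z,M)\le t\}\gamma(z)\,dz$. This is the measure, under a nondegenerate Gaussian law on $\mathbb R^J$, of the image of the unit ball under $(tRM^{-1}\Sigma M^{-1}R^\top)^{1/2}$. So $\Psi$ has bounded first and second derivatives near $G_n$, and it is bounded everywhere. Since $EL=0$,
\[
E\Psi(G_n+L)=\Psi(G_n)+O(E|L|^2)=\Pr[\chi_J^2\le t]+O(1/(nh)).
\]

The second term gives $O(n^{-1/2})$, by \eqref{uncond}.

For the third term, suppose that $|L|\le C\sqrt{\ell/h}$. By \eqref{stable}, $\chi_L-\chi_0$ then vanishes outside a nonrandom shell $\{z:|Q(z,G_n)-t|\le C\sqrt{\ell/h}\}$. The integral of $(1+|z|)\gamma(z)$ over this shell is $O(\sqrt{\ell/h})$, because in suitable linear coordinates $\gamma$ is standard normal and $Q(z,G_n)=z_1^2+\cdots+z_J^2$. The exceptional events contribute $O(1/n)$, as $0\le g\le Cn^{d/2}$. By \eqref{cond}, the third term therefore gives
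\[
O\bigl(\sqrt{h\log n}\cdot\sqrt{\ell/h}\bigr)+O(n^{-1/2})=O(\varepsilon_n).
\]
Adding the three terms proves the proposition.
\end{proof}

To finish the proof of Theorem~\ref{main}, we may assume that $h^2+\delta_n$ is below a small constant, since otherwise the first bound is trivial. Whp, $\hat G_n$ is within $C(h^2+\delta_n)$ of $G_n+L_n$, by the proof of Theorem~\ref{expansion}. The first bound now follows from \eqref{stable} and Proposition~\ref{key}, applied with $L=L_n$ and $t=\chi^2_{J,\tau}\pm C(h^2+\delta_n)$.

For the second bound, our condition on the design gives $\mathcal W_n^0=Q(Z_n,G_n)\{1+O(\sqrt\ell)\}$. Apply Proposition~\ref{key} with $L=0$. Averaging over the design adds $O(1/n)$ to both bounds.\qed

\subsection{Proof of Corollary~\ref{adaptive}}

Condition \eqref{tuning} implies
\[
cn^{-1/4}(\log n)^{-3/8}\le h\le Cn^{-1/4}(\log n)^{3/4},
\]
with constants depending on the one implicit in \eqref{tuning}. Hence $\log(1/h)\asymp\log n$, Assumption~3 holds, and $\ell^{3/4}/h=O(n^{-1/2}(\log n)^{9/8})$. So $h^2+\delta_n=O(r_n)$. In part~2, Assumption~3 holds and $h^2+\delta_n=O(n^{-1/2}(\log n)^{3/4})$. Both claims follow from Theorem~\ref{main}.\qed

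\end{document}
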